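# The Sample Cost of Low Hypertree Width in Plug-in Causal Effect Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The time needed to evaluate a causal estimand by empirical plug-in is bounded in terms of its hypertree width, which suggests choosing estimands of small width. We determine what this choice costs in samples. Fix a diagram without latent confounders, a query and a large enough domain size, and let every conditional probability be at least $p$. As $p\to0$, the optimal sample size for estimands of width $h$, at arbitrarily small fixed error, has order $p^{-\sigma(h)}$. Here $\sigma(h)$ is a graph parameter defined by tree decompositions and by cuts from the treatments. The lower bound is unconditional and covers every fixed subtraction-free formula, with any nesting of ratios.

If there is one outcome and every summed variable has its own treatment, then $h\,\sigma(h)\ge w+1$, where $w$ is the treewidth of the g-formula. When overlap is assumed only on parent sets, there are $n$-variable diagrams on which the g-formula needs polynomially many samples, while no such formula of width at most $cn$ has finite sample complexity.

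## 1 Introduction

An identifiable causal query has many estimands. They agree on the observational distribution, but they can differ greatly when empirical frequencies are plugged in. Dechter, Raichev, Ihler and Tian (2024) studied the computational side of this difference. A table estimated from $t$ samples has at most $t$ nonzero entries, and they used this to evaluate an estimand in time about $t^{h}$. Here $h$ is the sum of the hypertree widths of the levels of the estimand. They proposed width as one criterion for choosing among estimands.

How far can $h$ be lowered by a good choice? Taken alone, the question has a misleading answer. Without latent confounders, inverse probability weighting can always be evaluated in one pass over nonzero entries. But it returns zero until some sample receives every queried treatment value at once. The bound $t^h$ is informative only together with the sample size $t$ at which the estimate becomes accurate.

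We determine the tradeoff between these two quantities for every Markovian diagram and every interventional query. Suppose all conditional probabilities are at least $p$, with the diagram and domain sizes fixed. Then the best sample size at width $h$ has order $p^{-\sigma(h)}$ for an explicit integer $\sigma(h)$ (Corollary 1). A flat sum-product attains this order, and no fixed subtraction-free formula of width $h$ improves it.

For diagrams with one outcome in which each summed variable has its own treatment,
$$\sigma(h)=\max\{r_0,\lceil (w+1)/h\rceil\},$$
where $w$ is the treewidth of the g-formula and $r_0$ is at most the in-degree. At the required sample size we therefore have $t^h=\Omega(p^{-(w+1)})$: the treewidth returns as an exponent. We show that the corresponding large tables really arise (Theorem 3). We also give a separation for growing diagrams that does not rely on the limit $p\to0$ (Theorem 4).

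Hypertree bounds for sparse functions come from Gottlob et al. (2000) and Kask et al. (2005). Otten and Dechter (2008) observed experimentally that they seldom improve on treewidth bounds. Bhattacharyya et al. (2020) gave sample bounds for single interventions under strong positivity. The exponential variance of importance weights over many treatments is familiar in off-policy evaluation (Liu et al., 2018). These works do not bound the sample size of all formulas of a given width.

Our lower bound uses the parity labels of Cai, Fürer and Immerman (1992), and Section 5 uses their known connection to the cops-and-robber game (Dawar and Richerby, 2007). The closest expressiveness results are those of Scheidt and Schweikardt (2023) on guarded counting logic and of Dawar, Pago and Seppelt (2026) on symmetric circuits. Reading a tree decomposition off a computation is also an established idea (Komarath et al., 2022). Those results concern exact, worst-case inputs. Here the input is a random sample, whose fluctuations break the symmetry and whose size determines which sets of variables a single row can cover. Controlling both effects gives the exact exponent.

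## 2 Background

**Causal queries.** Let $G$ be a DAG on $n$ observed discrete variables. A *model* gives each vertex $i$ a finite domain and a conditional probability table (CPT) $P(v_i\mid pa_i)$. Fix disjoint sets $X$ of treatments and $Y$ of outcomes, with queried values $x$ and $y$. Write $P_x$ for the distribution under $do(x)$.

Let $D$ be the set of vertices with a directed path to $Y$ that avoids $X$, so that $Y\subseteq D$. Put $Z=D\setminus Y$. All parents of vertices of $D$ lie in $D\cup X$, and we assume that at least one lies in $X$. The effect is given by the g-formula (Robins, 1986),
$$\tau=P_x(y)=\sum_{z}\prod_{i\in D}P(v_i\mid pa_i),\tag{1}$$
with $x$ and $y$ substituted.

The scope of the $i$th factor is $F_i=(\{i\}\cup Pa(i))\cap Z$. Let $H$ be the graph on $Z$ in which two vertices are adjacent when they lie in a common $F_i$, and let $w$ be its treewidth. Let $d$ be the largest in-degree of a vertex of $D$. Let $\Delta$ be the largest number of children in $D$ of a vertex of $Z$, and put $k_0=2^\Delta+1$.

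**Definition 1 (expression).** Each *symbol* has a vertex of $G$ as its type and ranges over that vertex's domain. Several symbols may share a type. An *atom* is a marginal probability whose arguments are symbols or queried values. *Expressions* are built from atoms and positive constants by products, additions, summation over a symbol, and reciprocals, with $1/0=0$.

An expression is one finite formula, independent of the domains, the model and the sample size. It is *closed* if it has no free symbols. An *estimand* is a closed expression that equals $\tau$ in every positive model.

A conditional probability is the expression $P(a,b)\cdot(1/P(b))$. The *plug-in* $\hat E$ evaluates $E$ on the empirical distribution $\hat P$ of $t$ independent observational samples, which we call *rows*. Each subexpression then has a *table*, indexed by the values of its free symbols.

**Definition 2 (sample complexity).** Let $\mathcal M(k,p)$ be the set of models with domain sizes at most $k$ and all CPT entries at least $p$. Then $N(E;k,p,\varepsilon)$ is the least $t_0$ such that $\Pr(|\hat E-\tau|>\varepsilon)\le1/3$ for every $t\ge t_0$ and every model in $\mathcal M(k,p)$.

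### 2.1 Hypertree width and row width

We use hypertree decompositions as in Dechter et al. (2024). Each function belongs to exactly one cluster, and the variables of a cluster are the union of the scopes of its functions. The clusters form a tree decomposition. The width is the largest number of functions in a cluster.

Their algorithm PI-HTE processes a chain of flat sum-products by message passing. The reciprocal of each level's output becomes a factor of the next level. As their bound on the size of that output requires, the output variables of a level lie in one cluster, which we take as the root.

Our lower bounds use only the following consequence of small width.

**Definition 3 (row width).** An expression has *row width* at most $h\ge1$ if the following holds on every dataset. For each nonzero entry of the table of any subexpression, there are at most $h$ rows such that each free symbol takes the value that its type has in one of these rows.

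**Lemma 1.** A run of PI-HTE with hypertree widths $hw_1,\dots,hw_l$ evaluates an expression of row width at most $\sum_i hw_i$.

*Proof.* Write each message as a subexpression. A cluster first multiplies its own functions, then multiplies by its incoming messages, and then sums out variables.

Suppose the tables below level $i$ need at most $h'$ rows. A nonzero entry of an empirical probability needs one row. A nonzero entry of the reciprocal output of the previous level needs at most $h'$. So a product of a cluster's own functions needs at most $hw_i+h'$ rows.

Incoming messages add no free symbols to this product. A nonzero entry of a summation extends to a nonzero entry of its summand. Hence $hw_i+h'$ rows suffice throughout level $i$. Substituting the queried values only removes entries and symbols. ∎

## 3 Estimands of Prescribed Width

We begin with the two extremes.

**Example 1.** Take an $m\times m$ grid, $m\geq2$, with arcs pointing right and down. Give each grid vertex its own treatment, and let $Y$ be a child of the last corner. The g-formula (1) conditions on at most three variables at a time, but its width grows with $m$. The weighting estimand
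$$\sum_{v:\ X=x,\ Y=y}P(v)\prod_{j\in X}\frac1{P(x_j\mid pa_j)}$$
has row width 1. If the treatments independently take their queried values with probability $p$, its plug-in is usually zero until $t$ has order $p^{-m^2}$. We will see that the best exponent at width 1 is $m+1$.

The cost of requiring a set of variables to appear together in one row is governed by a cut. Let $G^*$ be the graph on $D\cup X$ consisting of the arcs of $G$ that enter $D$.

**Definition 4 (rank and cover width).** The *rank* $\rho(S)$ of $S\subseteq D\cup X$ is the least size of a vertex set meeting every directed path from $X$ to $S$ in $G^*$. Paths of length zero count, and the set may contain endpoints. Put
$$r_0=\max_{i\in D}\rho(Pa(i)).$$
For $r\ge1$, the *cover width* $w_r$ is the least $h\ge1$ for which $H$ has a tree decomposition in which every bag is a union of at most $h$ sets of rank at most $r$. Finally,
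$$\sigma(h)=\min\{r\ge r_0: w_r\le h\}.$$

Rank is monotone under inclusion and is at most $|X|$. Thus $1\le r_0\le\sigma(h)\le|X|$.

**Lemma 2.** In $\mathcal M(k,p)$, every assignment $s$ to $S\subseteq D\cup X$ satisfies $P_x(s)\le p^{-\rho(S)}P(s)$.

*Proof.* Let $C$ be a minimum cut for $S$. Let $R$ be the set of vertices with a path to $S$ in $G^*$ that avoids $C$. Then $R\cap X=\emptyset$, $S\subseteq R\cup C$, and all parents of $R$ lie in $R\cup C$.

For an assignment $b$ to $R\cup C$, put $g(b)=\prod_{i\in R}P(b_i\mid pa_i)$. In the factorization of $P$, bound the factors of $C$ below by $p$, and sum out the remaining variables in reverse topological order. This gives $P(b)\ge p^{|C|}g(b)$. In the factorization of $P_x$, bound the factors of $C$ above by 1 in the same way. This gives $P_x(b)\le g(b)$. Now sum over all $b$ consistent with $s$. ∎

**Theorem 1 (upper bound).** For every $r\ge r_0$ there is a flat sum-product estimand $E_r$ of hypertree width at most $w_r$, with $x,y$ substituted, such that
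$$N(E_r;k,p,\varepsilon)\le C\,p^{-r}.$$
The constant $C$ depends only on the diagram, the query, $k$ and $\varepsilon$.

*Proof.* Take a decomposition witnessing $w_r$. Let $\mathcal S$ list, with repetitions, the sets of rank at most $r$ used for its bags. Define
$$E_r=\sum_z\ \prod_{i\in D}P(v_i\mid pa_i)\ \prod_{S\in\mathcal S}P(z_S\mid z_S).$$
Each added factor is 1 in a positive model, so $E_r$ is an estimand. On data, that factor indicates whether $z_S$ occurs in some row. These factors play the role of the indicator projections of Abo Khamis et al. (2016).

Place each added factor in the cluster of its bag. Place each CPT in a new leaf attached to a bag containing $F_i$. This is a hypertree decomposition of width at most $w_r$.

Let $\mu$ and $\hat\mu$ be the products over $D$ of the true and empirical CPTs, with $X=x$. Then
$$|\hat E_r-\tau|\le\|\hat\mu-\mu\|_1+\sum_{S\in\mathcal S}\mu(z_S\text{ occurs in no row}).$$
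Replace the factors one at a time, keeping true factors earlier and empirical factors later in a topological order. Each empirical conditional distribution has total mass at most 1, so
$$\|\hat\mu-\mu\|_1\le\sum_{i\in D}\sum_{\pi}P_x(\pi)\,\|\hat P(\cdot\mid\pi)-P(\cdot\mid\pi)\|_1,$$
where $\pi$ ranges over the parent configurations of $i$.

Given that $\pi$ occurs $m$ times, the last norm has expectation at most $\sqrt{2k/(m+1)}$, including when $m=0$. The binomial count $m$ satisfies $\mathbb E[1/(m+1)]\le1/(tP(\pi))$. By Jensen's inequality,
$$\mathbb E\|\hat\mu-\mu\|_1\le\sum_{i\in D}\sum_\pi P_x(\pi)\sqrt{\frac{2k}{tP(\pi)}}.\tag{2}$$
By Lemma 2 and Cauchy–Schwarz, this is at most $n\sqrt{2k^{d+1}/(tp^{r_0})}$. Lemma 2 also gives
$$\mathbb E\,\mu(z_S\text{ occurs in no row})=\sum_sP_x(s)(1-P(s))^t\le\sum_s\frac{P_x(s)}{tP(s)}\le\frac{k^{|S|}}{tp^r}.$$
Markov's inequality completes the proof. ∎

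## 4 A Matching Lower Bound

We construct models in which the effect depends on a parity spread over all of $H$. With too few samples, each row reveals the parity labels only on a set of small rank. An expression that recovers the parity must then contain a tree decomposition of small cover width.

### 4.1 Parity families

For $j\in Z$, let $I_j=\{i\in D:j\in F_i\}$. This set consists of $j$ and its children in $D$, so $2\le|I_j|\le\Delta+1$. Give $j$ the domain $\{0\}\cup L_j$, where $0$ is the zero vector and
$$L_j=\Big\{\ell\in\{\pm1\}^{I_j}:\prod_{i\in I_j}\ell[i]=1\Big\}.$$
All other variables have domain $\{0,1\}$, and all queried values are 1. Every domain has size at most $k_0$.

A variable or symbol is *active* if its value is nonzero. For $i\in D$, set
$$\chi_i(v)=\prod_{j\in F_i}v_j[i].$$
This is $\pm1$ if all of $F_i$ is active, and 0 otherwise.

**Definition 5 (parity family).** A *parity family* consists of a nonempty set $\Omega$ of full configurations, exponents $a(v)\in\mathbb Z$, and coefficients
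$$Q_\theta(v)=q(v)\prod_{i\in D}\big(1+s_i(v)\,\theta_i\,\chi_i(v)\big),\qquad v\in\Omega,\quad\theta\in(-1,1)^D.$$
Here $q(v)>0$ and $s_i(v)\in\{-1,0,1\}$. Membership in $\Omega$ and the values of $a,q,s_i$ depend only on which variables are active. The family has *rank at most $r$* if, for each $v\in\Omega$, the active part of $Z$ has rank at most $r$.

**Leading terms.** Fix a parity family and a closed expression $E$. Rewrite each atom as a summation of the full joint $P(v)$. This does not increase the row width.

To each entry $u$ of each subexpression $f$ we assign either the mark *void* or a pair $(a_f(u),c_f(u;\theta))$, as follows.

- A joint entry $v$ gets $(a(v),Q_\theta(v))$ if $v\in\Omega$, and is void otherwise. A constant $\gamma$ gets $(0,\gamma)$.
- A product is void if a factor is void. Otherwise exponents add and coefficients multiply.
- A reciprocal is void if its argument is void. Otherwise $(a,c)$ becomes $(-a,1/c)$.
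- An addition or summation is void if all its terms are void. Otherwise it gets the least exponent of a non-void term, and the sum of the coefficients with that exponent.

Voidness and exponents do not depend on $\theta$. They depend on $u$ only through which symbols are active. Each coefficient is a positive smooth function on $(-1,1)^D$. On a dataset with support $\Omega$, the nonzero entries are exactly the non-void ones.

Define $\lambda(\theta)$ to be $0$ if $E$ is void or $a_E>0$, to be $c_E(\theta)$ if $a_E=0$, and to be $\infty$ if $a_E<0$.

**Lemma 3.** Consider a sequence with $p\to0$ and distributions $\hat P$ of support $\Omega$ such that $\hat P(v)/p^{a(v)}\to Q_\theta(v)$ for all $v\in\Omega$. Then $\hat E\to\lambda(\theta)$.

*Proof.* By induction on $f$, void entries are zero and the others satisfy $f(u)/p^{a_f(u)}\to c_f(u;\theta)$. Leading terms cannot cancel, since all coefficients are positive. ∎

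For an entry $u$, let $A(u)\subseteq Z$ be the set of types in $Z$ that have an active symbol in $u$. Call a set *coverable* if it is a union of at most $h$ sets of rank at most $r$. Applying Definition 3 to a dataset that lists $\Omega$ gives:

$$\text{if } E \text{ has row width}\le h\text{ and the family has rank}\le r,\text{ then }A(u)\text{ is coverable for each non-void }u.\tag{3}$$

**Lemma 4 (symmetry).** Let $u$ be a non-void entry of $f$, let $j\in Z\setminus A(u)$, and let $i,i'\in I_j$ be distinct. Then $c_f(u;\theta)$ is unchanged when $\theta_i$ and $\theta_{i'}$ are both negated.

*Proof.* Let $\varphi$ negate coordinates $i$ and $i'$ in every value of type $j$. It permutes $L_j$, fixes $0$, and changes the signs of $\chi_i$ and $\chi_{i'}$ only. Let $\theta'$ be $\theta$ with these two coordinates negated. Then $Q_{\theta'}(\varphi v)=Q_\theta(v)$.

By induction, $c_f(\varphi u;\theta')=c_f(u;\theta)$ for every non-void entry, since $\varphi$ only permutes the terms of a summation and preserves their exponents. If $j\notin A(u)$, then $\varphi u=u$. ∎

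Say that a non-void entry *carries* $I\subseteq D$ if its coefficient has a nonzero mixed derivative $\big(\prod_{i\in I}\partial/\partial\theta_i\big)c_f$ at $\theta=0$.

**Lemma 5 (decomposition).** Suppose $E$ has row width at most $h$ and the family has rank at most $r$. If $E$ carries $D$, then $w_r\le h$.

*Proof.* For $I\subseteq D$, put
$$Z_I=\bigcup_{i\in I}F_i,\qquad \mathrm{bd}(I)=Z_I\cap Z_{D\setminus I}.$$
We first show that
$$u\text{ carries }I\quad\Longrightarrow\quad\mathrm{bd}(I)\subseteq A(u).\tag{4}$$
Otherwise choose $j\in\mathrm{bd}(I)\setminus A(u)$, and then $i\in I_j\cap I$ and $i'\in I_j\setminus I$. Negating $\theta_i$ and $\theta_{i'}$ preserves the coefficient, by Lemma 4. It also negates the mixed derivative at zero. So that derivative vanishes, a contradiction.

Call $I$ *good* if the hypergraph on $Z_I$ with edges $F_i$, $i\in I$, has a rooted tree decomposition whose bags are coverable and whose root bag contains $\mathrm{bd}(I)$. We show by induction on $f$ that every nonempty set carried by an entry of $f$ is good.

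*Joint entries and constants.* If $Q_\theta(v)$ carries $I$, then $\chi_i(v)\ne0$ for every $i\in I$. Thus $Z_I\subseteq A(v)$, and the single bag $Z_I$ suffices. A constant carries no nonempty set.

*Additions and summations.* If the sum carries $I$, then one of its terms does.

*Products and reciprocals.* Suppose $u$ carries $I$. By the product rule or the chain rule, $I$ has a partition into nonempty sets $J_1,\dots,J_m$, each carried by an operand at the corresponding restriction of $u$. Each $J_b$ is good by induction.

By (4), the set $B=\bigcup_b\mathrm{bd}(J_b)$ is contained in $A(u)$. By (3), it is coverable. Make $B$ a new root bag, adjacent to the roots of the $m$ decompositions.

A vertex in both $Z_{J_b}$ and $Z_{J_{b'}}$, with $b\ne b'$, lies in both boundaries. Hence every vertex shared between subtrees is connected through $B$, and $B\cap Z_{J_b}=\mathrm{bd}(J_b)$ lies in the root of the $b$th subtree. The result is therefore a tree decomposition. Finally $\mathrm{bd}(I)\subseteq B$, so $I$ is good.

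Taking $I=D$ gives a tree decomposition of $H$ with coverable bags. ∎

### 4.2 The hard models

For $\theta\in(-1,1)^D$ and small $p$, define a model $M_{p,\theta}$ as follows.

- Each treatment equals 1 with probability $p$, regardless of its parents. Variables outside $D\cup X$ are fair coins.
- If all parents of $i\in Z$ are active, then $i$ equals $0$ with probability $p$. It takes each $\ell\in L_i$ with probability $(1-p)(1+\theta_i\chi_i)/|L_i|$, where $\chi_i$ is evaluated at $v_i=\ell$.
- If all parents of $i\in Y$ are active, then $i$ equals 1 with probability $(1+\theta_i\chi_i)/2$.
- If some parent of $i\in D$ is inactive, then $i$ takes each active value with probability $p$, and equals $0$ otherwise.

The second rule defines a distribution because $\sum_{\ell\in L_i}\ell[i]=0$. For fixed $\theta$ and small $p$, the model belongs to $\mathcal M(k_0,p)$.

Call a vertex *rare* in $v$ if it is one of the following:

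- an active treatment;
- an active vertex of $D$ with an inactive parent;
- an inactive vertex of $Z$ whose parents are all active.

Let $a(v)$ be the number of rare vertices. Each contributes a factor $p$ to $P(v)$, and every other factor has a positive limit. So $P(v)\le p^{a(v)}$, and $P(v)/p^{a(v)}$ tends to a coefficient $Q_\theta(v)$ of the form in Definition 5.

Every path in $G^*$ from $X$ to an active vertex contains a rare vertex. To see this, walk backwards along the path. An active vertex of $D$ that is not rare has only active parents, and an active treatment is rare. Thus
$$\rho(\{i\in D\cup X: i\text{ is active in }v\})\le a(v).\tag{5}$$
In particular, $\Omega_r=\{v:a(v)\le r\}$ defines a parity family of rank at most $r$.

**The effect.** In (1), a term with an inactive vertex of $Z$ contains a factor $p$, contributed by the first such vertex in topological order. So as $p\to0$ the effect tends to
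$$\tau_0(\theta)=2^{-|Y|}\,\mathbb E\prod_{i\in D}(1+\theta_i\chi_i)=2^{-|Y|}\sum_{I\text{ saturated}}\ \prod_{i\in I}\theta_i.\tag{6}$$
The expectation is over independent uniform labels. A set $I\subseteq D$ is *saturated* if every $I_j$ is contained in $I$ or disjoint from it. The second equality holds because a product of coordinates has mean zero on $L_j$ unless it uses none or all of them.

The set $D$ is saturated. If $|Y|=1$, then $\emptyset$ and $D$ are the only saturated sets, since every vertex of $D$ has a path to $Y$. In that case
$$\tau_0(\theta)=\tfrac12\Big(1+\prod_{i\in D}\theta_i\Big).\tag{7}$$

Let $K$ be the number of full configurations.

**Lemma 6.** Let $r\ge1$, and let $\lambda$ be the limit function of $E$ for $\Omega_r$. If $|\lambda(\theta)-\tau_0(\theta)|>\varepsilon$ for some $\theta$, then for all small $p$,
$$N(E;k_0,p,\varepsilon)\ge p^{-(r+1)}/(20K).$$

*Proof.* Draw $t=\lfloor p^{-(r+1)}/(20K)\rfloor$ rows from $M_{p,\theta}$. The probability that some row lies outside $\Omega_r$ is at most $tKp^{r+1}\le1/20$.

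Each $v\in\Omega_r$ has expected count $\Omega(1/p)$. By Chebyshev's inequality, $\hat P(v)/p^{a(v)}\to Q_\theta(v)$ in probability. Since $\tau\to\tau_0(\theta)$, Lemma 3 shows that $|\hat E-\tau|>\varepsilon$ with probability at least $0.9$ for all small $p$. Hence $N>t$. ∎

**Theorem 2 (lower bound).** There is a constant $c>0$, depending only on the diagram and the query, with the following properties.

(a) If a closed expression $E$ has row width at most $h<w_r$, where $r\geq1$, then for some $\varepsilon>0$ and all small $p$,
$$N(E;k_0,p,\varepsilon)\ge c\,p^{-(r+1)}.$$

(b) For some $\varepsilon>0$ and all small $p$, every estimator that has error at most $\varepsilon$ with probability at least $2/3$ throughout $\mathcal M(k_0,p)$ needs at least $c\,p^{-r_0}$ samples.

*Proof.* (a) Use the family $\Omega_r$. The function $\lambda$ is identically $0$, identically $\infty$, or equal to $c_E$. In the last case, Lemma 5 shows that its mixed derivative in all coordinates vanishes at zero. By (6), the same derivative of $\tau_0$ is $2^{-|Y|}$. In every case $\lambda(\theta)\ne\tau_0(\theta)$ for some $\theta$, and Lemma 6 applies.

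(b) Choose $i\in D$ with $\rho(Pa(i))=r_0$. Let every coordinate of $\theta$ be $1/2$, and let $\theta'$ negate coordinate $i$. By (6), the limiting effects differ by at least $2^{1-|Y|-|D|}$.

The two models give the same probability to every configuration in which some parent of $i$ is inactive. By (5), the other configurations have total probability at most $Kp^{r_0}$. So the laws of $t$ rows are within total variation distance $tKp^{r_0}$. Take $\varepsilon$ below half the gap. An estimator that succeeds on both models forces this distance to be at least $1/3$. ∎

**Corollary 1 (the tradeoff).** Fix a Markovian diagram, a query, $k\ge k_0$ and $h\ge1$. Some flat estimand of hypertree width at most $h$ has sample complexity $O(p^{-\sigma(h)})$ for every fixed $\varepsilon>0$. Every closed expression of row width at most $h$ has sample complexity $\Omega(p^{-\sigma(h)})$ for some $\varepsilon>0$. The latter includes every PI-HTE hierarchy with $\sum_i hw_i\le h$.

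*Proof.* Apply Theorem 1 with $r=\sigma(h)$. If $\sigma(h)>r_0$, apply Theorem 2(a) with $r=\sigma(h)-1$. Otherwise apply Theorem 2(b). The last claim is Lemma 1. ∎

With one treatment, $\sigma(1)=r_0=1$, so width can be reduced without changing the exponent. With many treatments the situation is different.

## 5 Fully Treated Diagrams

Call a diagram and query *fully treated* if $|Y|=1$, $Z\ne\emptyset$, and each $j\in Z$ has a parent $X_j\in X$ with no other child in $D$. Any DAG whose vertices all lead to one outcome becomes fully treated when these parents are added.

The arcs $X_j\to j$ are disjoint, so $\rho(S)=|S|$ for $S\subseteq Z$. Therefore
$$w_r=\Big\lceil\frac{w+1}r\Big\rceil,\qquad\sigma(h)=\max\Big\{r_0,\Big\lceil\frac{w+1}h\Big\rceil\Big\},\qquad r_0\le d.$$
At the sample size required by Corollary 1, the PI-HTE bound $t^h$ is thus $\Omega(p^{-(w+1)})$ for every choice of estimand. For comparison, the treewidth bound for (1) is $k^{w+1}$, and $p\le1/k$ whenever some variable has $k$ values.

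**Example 2.** In Example 1, $H$ is the grid with one diagonal added to each square. It contains the grid, and its edges span at most $m$ positions in row-major order, so $w=m$. Also $r_0=3$. For $m=11$ the tradeoff is:

| Width $h$ | 1 | 2 | 3 | $\ge4$ |
|---|---|---|---|---|
| Optimal sample size | $p^{-12}$ | $p^{-6}$ | $p^{-4}$ | $p^{-3}$ |
| Resulting bound $t^h$ | $p^{-12}$ | $p^{-12}$ | $p^{-12}$ | $p^{-3h}$ |

The error in Theorem 2(a) may depend on the formula. For fully treated diagrams we can make it nearly $1/2$.

We use the theorem of Seymour and Thomas (1993) that a graph $H$ of treewidth $w$ has a *haven* of order $w+1$. This assigns to every set $A$ of at most $w$ vertices a component $\beta(A)$ of $H-A$, in such a way that $\beta(A')\subseteq\beta(A)$ whenever $A\subseteq A'$.

**Lemma 7.** Fix a parity family and a closed expression. If every non-void entry has $|A(u)|\le w$, then for some $i\in D$ the function $\lambda$ is unchanged when $\theta_i$ alone is negated.

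*Proof.* We show that the coefficient of each non-void entry $u$ is invariant under negating $\theta_i$, for every $i$ such that $F_i$ meets $\beta(A(u))$. Applying this to $E$ proves the lemma. If $E$ is void there is nothing to prove.

For a given entry it is enough to find one such $i$. Indeed, any two scopes meeting the component are joined by a sequence of scopes in which consecutive members share a vertex of the component. That vertex lies outside $A(u)$, so Lemma 4 transfers the invariance along the sequence.

We now use induction. For a joint entry, such a scope $F_i$ contains an inactive vertex, so the coefficient does not depend on $\theta_i$. Constants are immediate.

For any other entry, consider $A(u)$ together with the active sets of its non-void operand entries. One of these sets, $A'$, contains all the others. For a summation it is $A(u)$ or $A(u)$ with the summed type added, and for the other operations it is $A(u)$. Choose $i$ with $F_i$ meeting $\beta(A')$. By the haven property, $F_i$ meets the component assigned to each of these sets. By induction, every operand coefficient is invariant under negating $\theta_i$. Hence so is the coefficient of $u$. ∎

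**Theorem 3 (large error or large tables).** Let the diagram be fully treated, let $1\le r\le w$, and let $E$ be a closed expression.

(a) If $E$ has row width at most $h$ and $hr\le w$, then for every $\delta\in(0,1/2)$,
$$N(E;k_0,p,\tfrac12-\delta)=\Omega(p^{-(r+1)}).$$

(b) Suppose $N(E;k_0,p,1/4)=O(p^{-r})$. Then for every $k\ge2$ there is a model in $\mathcal M(k,1/(2k))$ with the following property. On $O(k^r\log k)$ samples, with probability at least $0.9$, some table of $E$ has at least $(k-1)^{w+1}$ nonzero entries.

*Proof.* Use the family $\Omega_r$, and suppose that every non-void entry has $|A(u)|\le w$. Choose $\theta$ with $\prod_i\theta_i=1-\delta$, and let $\theta'$ negate the coordinate given by Lemma 7. Then $\lambda(\theta)=\lambda(\theta')$. By (7), the limiting effects are $1-\delta/2$ and $\delta/2$. One of them is at distance more than $1/2-\delta$ from $\lambda(\theta)$, and Lemma 6 gives the bound in (a).

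Under the hypothesis of (a), the supposition follows from (3).

Under the hypothesis of (b), the bound in (a) is false for $\delta=1/4$. So some non-void entry $u$ has $|A(u)|\ge w+1$. Entries created by expanding atoms have at most $r\le w$ active types in $Z$. Thus $u$ belongs to an original subexpression $f$.

Now give each vertex of $Z$ the domain $\{0,\dots,k-1\}$, and make all variables independent. A vertex of $Z$ equals $0$ with probability $1/2$ and is otherwise uniform. The other variables are fair coins.

Let $\Omega'$ contain the configurations whose set of active variables is that of a member of $\Omega_r$. There are at most $2^nk^r$ of them, each of probability at least $2^{-n}k^{-r}$. With probability at least $0.9$, all of them appear among $\lceil2^nk^r\ln(10\cdot2^nk^r)\rceil$ rows.

On a dataset with support $\Omega'$, an entry is nonzero exactly when its pattern of active symbols is that of a non-void entry. This follows by induction from the rules for voidness. Enlarging the support cannot turn a nonzero entry into zero. So every entry of $f$ with the pattern of $u$ is nonzero, and there are at least $(k-1)^{w+1}$ such entries. ∎

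Message passing on (1) uses tables with at most $k^{w+1}$ entries. Part (b) shows that this size is essentially unavoidable, even on datasets far smaller than $k^{w+1}$.

Our last result lets the diagram grow and assumes overlap only on the configurations that the g-formula conditions on.

**Theorem 4 (polynomial versus infinite sample complexity).** There is a constant $c>0$ such that, for infinitely many $n$, there is an $n$-variable Markovian diagram and a query with the following properties. Consider the positive models with domain sizes at most 9 in which every parent configuration of every vertex of $D$ has probability at least $\alpha=(10n)^{-7}$.

(a) On every such model, the plug-in g-formula has error at most $\varepsilon$ with probability at least $2/3$, given $O(n^9/\varepsilon^2)$ samples.

(b) For every closed expression of row width at most $cn$ and every sufficiently large $t$, some such model makes the plug-in error exceed $0.4$ with probability at least $0.9$.

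*Proof.* Take a connected cubic expander on $m$ vertices. Such graphs have treewidth $\Omega(m)$ (Grohe and Marx, 2009). Order its vertices by non-increasing distance from a root, and orient all edges forward. These vertices form $Z$.

Add an outcome as a child of the root, a treatment $X_j\to j$ for each $j\in Z$, and a complete DAG on the treatments. The diagram is fully treated, with $n=2m+1$, $d\le4$, $k_0\le9$ and $w=\Omega(n)$. Choose $c$ so that $4cn\le w$.

For (a), inequality (2) bounds the expected error by $n\sqrt{18/(t\alpha)}$. Apply Markov's inequality.

For (b), use the domains of Section 4.1. Draw the treatments uniformly from the binary vectors with at most four ones. If $X_j=0$, set $v_j=0$. If $X_j=1$, choose $\ell\in L_j$ with probability $(1+\theta_j\chi_j)/|L_j|$. Let the outcome equal 1 with probability $(1+\theta_Y\chi_Y)/2$.

The observational distribution is $Q_\theta$ for a parity family of rank at most 4 with $a\equiv0$. The effect is exactly (7).

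Take $|\theta_i|=1-1/(10n)$ for all $i$. Any parent configuration of a vertex of $D$ can be obtained from one treatment vector and at most three specified labels. The treatment vector has probability at least $n^{-4}$, and each label has conditional probability at least $1/(80n)$. So the configuration has probability at least $n^{-4}(80n)^{-3}>\alpha$.

By (3) and Lemma 7, two choices of signs give the same value of $\lambda$, while their effects are at least $0.95$ and at most $0.05$. For one of them, $|\lambda-\tau|\ge0.45$. By the law of large numbers and Lemma 3, for all large $t$ its plug-in error exceeds $0.44$ with probability at least $0.95$.

Finally, fix such a $t$ and mix every CPT with the uniform distribution, with weight $\eta>0$. The model becomes positive. As $\eta\to0$, the effect, the parent probabilities and the law of the $t$ rows all converge to their unmixed values. A small enough $\eta$ proves (b). ∎

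## 6 Conclusion

For Markovian diagrams, we determined the optimal exponent of $1/p$ in the sample size of a plug-in estimand of each hypertree width. Selecting an estimand by width preserves the best possible exponent exactly when $h\ge w_{r_0}$. Below that threshold, the exponent rises to $\sigma(h)$. In fully treated diagrams the product of width and sample exponent is at least $w+1$.

These are limits on evaluating a formula, and they do not make estimation itself hard. In Theorem 4, forward sampling from the empirical CPTs (Henrion, 1988) approximates the plug-in g-formula to additive error in polynomial time. That method succeeds where every formula of small width fails.

The lower bounds also apply to any semi-Markovian diagram with directed part $G$, since its latent variables may be left unused. We do not have a matching upper bound in that setting. Our proofs also do not cover formulas with subtraction or formulas that change with the sample size, and they leave open the tradeoff for growing diagrams at constant $p$.
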